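\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.92in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pad}{\mathrm{pad}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\Homeo}{\mathrm{Homeo}}
\newcommand{\Emb}{\mathrm{Emb}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\ord}{\operatorname{ord}_\ell}

\title{The padding cost of derivatives in parametric Coupling Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parametric coupling flows (\texttt{Para-CFlows}) approximate families of diffeomorphisms of $\R^d$ together with their derivatives. On a general context set, the guarantee of Lyu et al.\ doubles the width from $d$ to $2d$. We show that essentially all of this doubling can be forced by the derivatives alone. For every $d\ge6$ we construct a smooth family of rotations that \emph{unpadded} \texttt{Para-CFlows} approximate uniformly, with bounded condition numbers, although no flow with fewer than $d-4$ padded zeros approximates its Jacobian, whatever its depth or conditioners. For $d\equiv0,4\pmod6$ the family needs exactly $d-1$ zeros, which is the largest possible gap. The proof identifies the homotopy classes that govern the two kinds of approximation. It separates them with a topologically trivial vector bundle of rank $2i+2$ whose $i$-th Pontryagin class is nonzero. In contextual Bayesian optimization, it follows that a narrow surrogate can fit a system arbitrarily well and still be forced to reverse one of its sensitivities.
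\end{abstract}

\section{Introduction}
Coupling flows are invertible neural networks in which each layer updates some coordinates using the others \cite{Dinh,Glow}. When the layers also read a context $y$, the network represents a family $x\mapsto f(y,x)$ of diffeomorphisms of $\R^d$. Such families describe rigid motions, solutions of differential equations and responses of controlled systems. A model of them is often used through its gradients, so its derivatives matter as much as its values.

Lyu et al.\ \cite{Lyu} give approximation guarantees in the $C^k$-norm for flows whose input is padded with zeros. They use one zero for families defined on the whole parameter space, and width $2d$ when the context ranges over a general connected set \cite[Thm.~4.2]{Lyu}. In neither case does the width depend on $k$, so derivatives appear to come at no cost in width. This suggests a question. If flows of width $d$ approximate a family uniformly, how much wider must they be to approximate its Jacobian as well?

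We show that they may have to be almost twice as wide. The known topological lower bounds on width, such as \cite{Hwang,ChuWeinkove}, cannot give this, because they obstruct uniform approximation. We need an invariant that Jacobians see and uniform limits do not. We find it in the difference between the linear group and the homeomorphism group of $\R^d$.

The paper makes three contributions.
\begin{itemize}
\item We characterize the families that are $C^k$-approximable with a given number of zeros (Thm.~\ref{ck}) and, for $d\ge5$, those that are uniformly approximable with none (Thm.~\ref{c0}).
\item We prove that, among the latter, the worst-case number of zeros needed for $C^1$-approximation lies between $d-4$ and $d-1$ for all $d\ge6$. It equals $d-1$ for $d\equiv0,4\pmod 6$ (Thm.~\ref{main}). Our context sets have the least possible homotopy dimension (Prop.~\ref{lowdim}).
\item For this purpose we construct topologically trivial vector bundles with a nonzero Pontryagin class in about half the rank that stable constructions provide (Thm.~\ref{bundle}).
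\end{itemize}

\section{Preliminary}
This section fixes the targets, the models and the quantities to be estimated. Throughout, $d\ge2$ and smooth means $C^\infty$. The theorems quoted from topology are stated in Appendix~\ref{facts} as (T1)--(T7).

\subsection{Parametric diffeomorphisms over a context set}
{\bf Context sets.} A context set is a compact connected polyhedron $C\subset\R^m$. It has arbitrarily small open neighborhoods $U$ that deformation retract onto it. We use this freely to extend maps and homotopies from $C$ to $U$ and to smooth them.

{\bf Parametric diffeomorphisms.} A parametric diffeomorphism over $C$ is a smooth map $f:U\times\R^d\to\R^d$ such that every $f_y=f(y,\cdot)$ is an orientation-preserving diffeomorphism. Its Jacobian map is
$$J_f:C\to\GL_d^+,\qquad J_f(y)=D_xf(y,0).$$
The formula
\begin{equation}\label{scale}
t f(y,0)+\frac{f(y,tx)-f(y,0)}{t},\qquad 0<t\le 1,
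\end{equation}
extends smoothly to $t=0$. It joins the linear family $J_f(y)x$ to $f$ through parametric diffeomorphisms.

{\bf Associated bundles.} Clutching by a map $A:C\to\GL_d^+$ gives an oriented vector bundle $\xi_A$ over the suspension $\Sigma C$. This identifies homotopy classes of maps with isomorphism classes of oriented bundles. Let $\Top(d)$ be the homeomorphism group of $\R^d$ with the compact-open topology, and let $\Top(d)/\OO(d)$ be the homotopy fibre of $B\OO(d)\to B\Top(d)$. The map $A$ is null-homotopic in $\Top(d)$ exactly when the classifying map of $\xi_A$ lifts to $\Top(d)/\OO(d)$. We then call $\xi_A$ \emph{topologically trivial}.

\subsection{Padded parametric coupling flows}\label{models}
{\bf Para-CFlows.} Following \cite[Sec.~2.2]{Lyu}, a \texttt{Para-CFlow} of width $D$ is a finite composition $G(y,\cdot)$ of layers acting on $w\in\R^D$ by
$$w\mapsto Lw+By+b\quad(L\in\GL_D),\qquad\text{or}\qquad w\mapsto\big(w_{<D},\ w_D\,e^{\sigma(y,w_{<D})}+t(y,w_{<D})\big).$$
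The conditioners $\sigma,t$ belong to a fixed class of smooth functions on $\R^{m+D-1}$ that is $C^k$-dense on compact sets for every $k$, for instance $\tanh$ networks.

{\bf Padding.} Let $\iota:\R^d\to\R^{d+z}$ append $z$ zeros, and let $\pi:\R^{d+z}\to\R^d$ delete the last $z$ coordinates. A flow $G$ of width $d+z$ has output $\pi G(y,\iota x)$.

{\bf Regular models.} Our lower bounds hold for a much larger class. A regular model with $z$ zeros is any $C^1$ map $E:\R^m\times\R^d\to\R^{d+z}$ such that $D_xE$ is injective everywhere. Its output is $\pi E$. This covers padded $C^1$ flows of any depth, whether the layers are affine, spline, autoregressive or continuous in time.

\subsection{Padding numbers for different norms}
\begin{defi}(Padding numbers.)
For $k\ge0$, let $\pad_k(f)$ be the least $z$ such that, for every compact $K\subset\R^d$, outputs of \texttt{Para-CFlows} of width $d+z$ approximate $f$ arbitrarily well in $C^k(C\times K)$. The norm includes derivatives in both $y$ and $x$. The padding gap in dimension $d$ is
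$$\gamma(d)=\max\{\pad_1(f):\ \pad_0(f)=0\},$$
where $f$ ranges over parametric diffeomorphisms of $\R^d$ over all context sets.
\end{defi}
We always have $\pad_0(f)\le\pad_1(f)\le\dots\le d$, since with $d$ zeros one can write an approximation of $f(y,x)$ into the padding and swap the two blocks.

\subsection{Related works}
We group the relevant literature by subject.

{\bf Universality of coupling flows.} Distributional universality is studied in \cite{Koehler,Draxler}. Approximation of diffeomorphisms is studied in \cite{Teshima} and, with derivatives, in \cite{Lyu,Ishikawa}. Our Lem.~\ref{null}, which approximates null-homotopic families without padding, is an application of the classical method of Anders\'en and Lempert \cite{AL}. We do not claim it as new.

{\bf Topological limits on width.} Injectivity restricts narrow and invertible networks \cite{Dupont}. Lower bounds have been derived from self-intersections \cite{Hwang}, linking numbers \cite{RenLim} and immersions of projective spaces \cite{ChuWeinkove}. These obstructions already apply to the values of the network. We know of no earlier lower bound on the extra width that derivatives require.

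{\bf Topologically trivial vector bundles.} Milnor \cite[Lem.~9.1]{Micro} found nontrivial vector bundles over Moore spaces that are topologically trivial. His examples are stable. Since $\Top(d)/\OO(d)$ agrees with $\Top/\OO$ up to degree about $d$ \cite[Essay~V]{KS}, such an example with $p_i\ne0$ can be realized in rank about $4i$. In our setting that would give a gap of only about $d/2$. Crowley, Schick and Steimle \cite{CSS} found an unstable example of rank $11$ over $S^{17}$. It becomes trivial after adding one line, so it would give a gap of one. We take the Moore spaces from Milnor. As in \cite{CSS}, we lower the rank with the plumbing construction of Milnor \cite{Milnor} and Antonelli, Burghelea and Kahn \cite{ABK}.

\section{Main results}
Section~\ref{secck} treats approximation with derivatives and Section~\ref{secc0} treats uniform approximation. Section~\ref{secgap} measures the gap between them. Where a proof is only outlined here, the complete argument is in Appendix~\ref{proofs}.

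\subsection{Approximation with derivatives}\label{secck}
Let $V_{d+z,d}$ be the space of injective linear maps $\R^d\to\R^{d+z}$.

\begin{theorem}\label{ck}
Let $k\ge1$. Then $\pad_k(f)\le z$ if and only if $\iota J_f:C\to V_{d+z,d}$ is null-homotopic. If it is not null-homotopic, then for every regular model $E$ with $z$ zeros and every $x\in\R^d$ there are $y\in C$, a unit vector $v$ and $\tau>0$ such that
\begin{equation}\label{reverse}
D_x(\pi E)(y,x)\,v=-\tau\,D_xf(y,x)\,v .
\end{equation}
\end{theorem}
\begin{proof}
Suppose $\iota J_f$ is not null-homotopic. Fix $x$ and put
$$M_t(y)=(1-t)D_xE(y,x)+t\,\iota D_xf(y,x).$$
The map $M_0:C\to V_{d+z,d}$ extends over $\R^m$, so it is null-homotopic. The map $M_1$ is homotopic to $\iota J_f$. Hence some $M_t(y)$ with $0<t<1$ has a unit kernel vector $v$, which gives \eqref{reverse} with $\tau=t/(1-t)$. The Jacobian error in operator norm therefore exceeds the least singular value of $D_xf$ on $C\times\{x\}$. This also applies to models with fewer zeros, so $\pad_1(f)>z$.

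For the converse, we complete $f$ to a null-homotopic family of diffeomorphisms of $\R^{d+z}$ and discretize an isotopy. See Appendix~\ref{proofck}.
\end{proof}
In particular $\pad_k=\pad_1$ for all $k\ge1$, and a contractible context set needs no padding.

\begin{cor}\label{complement}
If $\pad_1(f)\le z$, there is a vector bundle $\eta$ of rank $z$ over $\Sigma C$ such that $\xi_{J_f}\oplus\eta$ is trivial.
\end{cor}
\begin{proof}
Embed $\xi_{J_f}$ in the trivial bundle of rank $d+z$, using $\iota$ over one cone of $\Sigma C$ and a null-homotopy of $\iota J_f$ over the other. Let $\eta$ be the orthogonal complement.
\end{proof}

\subsection{Uniform approximation}\label{secc0}
By Thm.~\ref{ck}, $\pad_1(f)=0$ means that $J_f$ contracts in the linear group. For uniform approximation, the homeomorphism group takes its place.

\begin{theorem}\label{c0}
Let $d\ge5$. Then $\pad_0(f)=0$ if and only if $J_f$ is null-homotopic in $\Top(d)$. In that case the approximating flows $G_N$ can be chosen so that their first derivatives and the matrices $(D_xG_N)^{-1}$ are bounded on each $C\times K$, uniformly in $N$. The ``only if'' part holds for all $d$.
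\end{theorem}
\begin{proof}
We outline the ``if'' part. Both directions are proved in Appendix~\ref{proofc0}.

1) Smoothing theory on the torus gives a family of diffeomorphisms $x\mapsto x+u(y,x)$, with $u$ periodic in $x$, whose Jacobian map is homotopic to $J_f^{-1}$ (Lem.~\ref{periodic}).

2) The families $f\big(y,\,x+N^{-1}u(y,Nx)\big)$ converge to $f$ and have null-homotopic Jacobian maps. So Thm.~\ref{ck} applies to each of them with $z=0$.
\end{proof}
By interpolation, the flows $G_N$ converge to $f$ in every H\"older norm of exponent less than one.

\subsection{The gap between the two}\label{secgap}
The examples come from the following theorem. Here $p_i$ is the $i$-th integral Pontryagin class.

\begin{theorem}\label{bundle}
Let $i\ge2$ be not divisible by $3$. There are an odd prime power $q$ and a topologically trivial vector bundle $\xi$ of rank $2i+2$ over the Moore space $P=S^{4i-1}\cup_qe^{4i}$ such that $p_i(\xi)\neq0$ in $H^{4i}(P;\Z)=\Z/q$.
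\end{theorem}
\begin{proof}
Put $d=2i+2$. There are three steps, carried out in Appendix~\ref{proofbundle}.

1) For each $r$ with $i/3<r<2i/3$, Milnor's plumbing gives a class in $\pi_{4i-1}(\Top(d)/\OO(d))$. It has finite order by a theorem of Randal-Williams.

2) For at least one such $r$, the stable image of this class has order divisible by a prime $\ell>2i+1$. This rests on a lemma about products of Bernoulli numbers (Lem.~\ref{bernoulli}).

3) The $\ell$-primary part of the class extends over a Moore space. Because $\ell$ is large, $p_i$ detects the resulting bundle.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
For every $d\ge6$,
$$d-4\le\gamma(d)\le d-1,\qquad\text{and}\qquad \gamma(d)=d-1\ \text{ if }d\equiv0,4\pmod 6 .$$
The lower bounds come from families of rotations $f(y,x)=A(y)x$, $A(y)\in\SO(d)$, over context sets with nonempty interior in $\R^m$, where $m\le 2d-2$.
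\end{theorem}
\begin{proof}
\emph{Lower bound.} First let $d\equiv0,4\pmod6$, so that $d=2i+2$ with $i\ge2$ and $3\nmid i$. Take $P$ and $\xi$ from Thm.~\ref{bundle}. The $2$-complex $S^1\cup_qe^2$ embeds in $\R^5$. So its iterated suspension $S^{4i-2}\cup_qe^{4i-1}$ embeds as a polyhedron in $\R^{4i+2}=\R^{2d-2}$. Let $C$ be a regular neighborhood of it. Then $\Sigma C\simeq P$, and $\xi\cong\xi_A$ for a smooth map $A$ into $\SO(d)$. Put $f(y,x)=A(y)x$. By Thm.~\ref{c0}, $\pad_0(f)=0$.

Suppose $\pad_1(f)\le2i$. By Cor.~\ref{complement}, $\xi\oplus\eta$ is trivial for some $\eta$ of rank $2i$. This bundle is orientable because $P$ is simply connected. Its Euler class lies in $H^{2i}(P;\Z)=0$, so $p_i(\eta)=e(\eta)^2=0$. The reduced integral cohomology of $P$ is concentrated in degree $4i$ and has odd order. The Whitney sum formula therefore gives $p_i(\xi)=-p_i(\eta)=0$, a contradiction. Thus $\pad_1(f)\ge2i+1=d-1$.

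For general $d\ge6$, choose $d_0\equiv0,4\pmod6$ with $\max(6,d-3)\le d_0\le d$. Replace the $d_0$-dimensional example $A$ by $A\oplus I_{d-d_0}$. This preserves topological triviality and $p_i$. The same argument gives $\pad_0(f)=0$ and $\pad_1(f)\ge d_0-1\ge d-4$.

\emph{Upper bound.} Let $\pad_0(f)=0$, so that $J_f$ is null-homotopic in $\Top(d)$. Composing with $h\mapsto h(e_d)-h(0)$ shows that $y\mapsto J_f(y)e_d$ is null-homotopic in $\R^d\setminus\{0\}$. By homotopy lifting, $J_f$ deforms into the stabilizer of $e_d$, and then to a map $B\oplus1$ with $B:C\to\GL^+_{d-1}$. The linear maps
$$(x',x_d)\mapsto\big((1-t)B(y)x',\ x_d,\ tx'\big),\qquad 0\le t\le1,$$
form a null-homotopy in $V_{2d-1,d}$. By Thm.~\ref{ck}, $\pad_1(f)\le d-1$.
\end{proof}

A context set of lower dimension could not produce the same gap.

\begin{prop}\label{lowdim}
Let $z\ge1$, and let $C$ be homotopy equivalent to a complex of dimension at most $2z-2$. Then $\pad_0(f)\le z$ implies $\pad_1(f)\le z$.
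\end{prop}
The proof is in Appendix~\ref{prooflow}. For $z=2i$, our example violates the conclusion and has homotopy dimension $4i-1=2z-1$. So the dimension bound is sharp for these $z$.

\begin{remark}
The plumbing classes used above are represented by compactly supported parametric diffeomorphisms that are not isotopic to the identity with compact support; see (T4). Every compactly supported single-coordinate transform is so isotopic, by linear interpolation. Hence the generation statements \cite[Thms.~3.2 and~3.7]{Lyu} must be restricted to identity components. We do not use them. The resulting universality of \texttt{Para-CFlows} for smooth families on all of $\R^m$ remains valid, by Thm.~\ref{ck} with $C$ a cube.
\end{remark}

\section{Consequences for contextual Bayesian optimization}
In \cite[Sec.~4]{Lyu} a system has an inner state $\Phi(c,a)\in\R^{d_\phi}$ that depends on a context $c$ and an action $a\in\R^{d_a}$. The context set is connected and has positive measure, and $\partial\Phi/\partial a$ has rank $d_a$. The surrogate $\phi(c,a)$ lifts $a$ linearly to a larger width and applies coupling layers, so that it also has full rank in $a$. The purpose of this design is to retain the sensitivity to the action. With $C^1$ conditioners, such a surrogate is a regular model.

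\begin{cor}
Let $d_a=d_\phi=d\ge6$ with $d\equiv0,4\pmod6$. There is a system $\Phi(c,a)=A(c)a$, with $A(c)\in\SO(d)$ and $a\in[-1,1]^d$, that satisfies the assumptions above and has the following properties.
\begin{enumerate}
\item \texttt{Para-CFlows} in the sense of Section~\ref{models} approximate $\Phi$ uniformly at width $d$, and in every $C^k$-norm at width $2d-1$.
\item Let $\phi$ be any regular model of width at most $2d-2$, and let $a$ be any action. Then there are a context $c$, a unit vector $v$ and a linear reward $b$ of norm one such that the derivatives in the action direction $v$ satisfy
$$\partial_v\,b(\Phi(c,a))=1,\qquad \partial_v\,b(\pi\phi(c,a))<0 .$$
\end{enumerate}
\end{cor}
\begin{proof}
Take the family of Thm.~\ref{main}. The first claim follows from $\pad_0=0$ and $\pad_k=\pad_1=d-1$. For the second, take $c$ and $v$ from \eqref{reverse} and put $b(w)=\langle A(c)v,w\rangle$.
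\end{proof}
In these dimensions, the width $2d_\phi$ of \cite[Thm.~4.2]{Lyu} can thus be lowered by at most one, even for systems that are uniformly approximable at width $d_\phi$. The only property of the surrogate used to force the reversal is that it keeps full rank at every $c\in\R^m$.

\section{Examples}
\subsection{The first dimensions}
Let $s_j$ be the coefficient of $p_j$ in Hirzebruch's polynomial $L_j$. By Prop.~\ref{criterion} and the proof of Thm.~\ref{main}, $\gamma(2i+2)=2i+1$ whenever some prime $\ell>2i+1$ divides the denominator of $s_rs_{i-r}/s_i$ for an $r$ with $i/3<r<2i/3$. The first cases are listed below. The last row shows that the method can also succeed when $3\mid i$.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$d$ & $i$ & $r$ & $s_rs_{i-r}/s_i$ & $\ell$ & $\gamma(d)$\\
\midrule
6 & 2 & 1 & $5/7$ & 7 & 5\\
10 & 4 & 2 & $343/381$ & 127 & 9\\
12 & 5 & 2 & $341/365$ & 73 & 11\\
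14 & 6 & 3 & $1374230/(23\cdot89\cdot691)$ & 23 & 13\\
\bottomrule
\end{tabular}
\end{center}
For $d=2,3$ the inclusion $\OO(d)\to\Top(d)$ is a weak equivalence (\cite[Essay~V]{KS} and \cite{Hatcher}). So Thms.~\ref{ck} and~\ref{c0} give $\gamma(2)=\gamma(3)=0$.

\subsection{A family that needs padding in every norm}
For comparison, let $d\ge3$ and $C\simeq\R P^{d-1}$. Let $A(y)$ be the reflection along the line $y$ followed by a fixed reflection, and put $f(y,x)=A(y)x$. The map $y\mapsto A(y)e_d\in S^{d-1}$ has mod $2$ degree one, so the Stiefel--Whitney class $w_d(\xi_A)$ is nonzero. Cup products vanish on $\Sigma C$, so any complement $\eta$ also has $w_d(\eta)\neq0$. Hence $\pad_1(f)=d$ by Cor.~\ref{complement}, and $\pad_0(f)=d$ by Prop.~\ref{lowdim} with $z=d-1$. This elementary obstruction is already visible in the values of $f$, so it creates no gap.

\section{Conclusion}
Unpadded \texttt{Para-CFlows} approximate a family with its derivatives exactly when its Jacobian map contracts among linear maps. For $d\ge5$, they approximate it uniformly exactly when that map contracts among homeomorphisms. The difference between the two conditions can cost $d-1$ extra coordinates, and never more. We have determined $\gamma(d)$ to within three for all $d\ge6$, and exactly for $d\equiv0,4\pmod 6$. Its exact value in the other residue classes remains open in general, as do the cases $d=4,5$. Our proof of uniform approximation gives no bound on depth.

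\appendix
\section{Results from topology used in the proofs}\label{facts}
We write $\Diff_\partial(D^d)$ for the diffeomorphisms of the disc that are the identity near the boundary, and $\Theta_n$ for the group of homotopy $n$-spheres. The quotient $\Homeo(M)/\Diff(M)$ is the homotopy fibre of $B\Diff(M)\to B\Homeo(M)$. With $B_{2j}$ the Bernoulli numbers, put $b_j=B_{2j}/(2j)!$. Then $b_0=1$, every $b_j$ is nonzero, and
\begin{equation}\label{sj}
\tfrac12\coth\tfrac X2=\sum_{j\ge0}b_jX^{2j-1},\qquad s_j=2^{2j}(2^{2j-1}-1)\,|b_j|\quad(j\ge1).
\end{equation}

\begin{description}
\item[(T1)] \emph{Smoothing theory} (\cite[Essays~IV and~V]{KS}, \cite{BL}; see \cite[Sec.~1.1]{KRW}). Let $M$ be a closed parallelized manifold of dimension $d\ge5$. The tangent bundle of a smoothing is a linear structure on the topological tangent bundle. The resulting map
$$\Homeo(M)/\Diff(M)\to\mathrm{Map}\big(M,\Top(d)/\OO(d)\big)$$
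is a weak equivalence onto the path components that it meets.

\item[(T2)] \emph{Morlet's theorem} (\cite{BL}, \cite[Thm.~1.3]{Bur}, \cite[Lems.~2.5 and~2.7]{CS}). For $d\ge5$ there is an isomorphism $\pi_j\Diff_\partial(D^d)\cong\pi_{j+d+1}(\Top(d)/\OO(d))$. It identifies the Gromoll map $\pi_j\Diff_\partial(D^d)\to\pi_0\Diff_\partial(D^{j+d})\cong\Theta_{j+d+1}$, which regards a family as one diffeomorphism, with stabilization to $\pi_{j+d+1}(\Top/\OO)\cong\Theta_{j+d+1}$.

\item[(T3)] \emph{Rational vanishing} (\cite[Thm.~4.1]{RW}, also \cite[Thm.~A]{KRW}). For even $d\ge6$ and $1\le j\le d-5$, we have $\pi_j(B\Diff_\partial(D^d))\otimes\Q=0$.

\item[(T4)] \emph{Plumbing} (\cite{Milnor,ABK}). Let $i=r+r'$ with $r<2r'$ and $r'<2r$. Let $\alpha:\R^{4r-1}\to\SO(4r'-1)$ and $\beta:\R^{4r'-1}\to\SO(4r-1)$ be smooth and equal to $I$ outside the unit balls. Let $a,a'\in\Z$ be the Pontryagin numbers $p_r,p_{r'}$ of the bundles that they clutch over $S^{4r}$ and $S^{4r'}$. The commutator of
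$$(u,w)\mapsto(u,\alpha(u)w)\qquad\text{and}\qquad(u,w)\mapsto(\beta(w)u,w)$$
is a compactly supported diffeomorphism of $\R^{4i-2}$, so it defines $\Sigma_{\alpha,\beta}\in\Theta_{4i-1}$. Up to orientation, this sphere bounds the plumbing of the two associated disc bundles. Milnor's homomorphism $\lambda:\Theta_{4i-1}\to\Q/\Z$ satisfies
$$\lambda(\Sigma_{\alpha,\beta})=\pm\,aa'\,s_rs_{r'}/s_i \pmod 1 .$$
(By definition $\lambda(\partial W)=(\operatorname{sign}W-L_i(p_1,\dots,p_{i-1},0)[W])/s_i$. The plumbing has signature zero, and its $L_i$-term is $\pm aa'(s_rs_{r'}-s_i)$.)

\item[(T5)] \emph{Stable groups.} We have $\pi_{4j-1}(B\OO)=0$ and $\pi_{4j}(B\OO)=\Z$. A generator of the latter has Pontryagin number $\pm(2j-1)!$ or $\pm2(2j-1)!$ \cite{Kervaire}. Let $\mathrm G$ be the monoid of stable self-equivalences of spheres. Then $\pi_{4j}(\mathrm G/\Top)=\Z$ \cite{KS,MM}. For $n\ge1$, $\pi_n(\mathrm G)$ is the $n$-th stable stem. It is finite, and it has no $\ell$-torsion for a prime $\ell$ with $n<2\ell-3$ \cite{Serre}.

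\item[(T6)] \emph{Embeddings.} Let $\Emb(\R^d)$ be the space of topological self-embeddings of $\R^d$ with the compact-open topology. The inclusion $\Top(d)\to\Emb(\R^d)$ is a weak equivalence \cite{Kister}. Some neighborhood of the identity deforms, within $\Emb(\R^d)$, into the embeddings that fix the unit ball pointwise \cite[Thm.~5.1]{EK}.

\item[(T7)] \emph{Odd maps} (\cite{HH}). For $z\ge1$, restriction from $V_{d+z,d}$ to the space of odd continuous maps $S^{d-1}\to\R^{d+z}\setminus\{0\}$ is bijective on $\pi_j$ for $j<2z-1$ and surjective for $j=2z-1$.
\end{description}

\section{Proofs}\label{proofs}
\subsection{Proof for Theorem~\ref{ck}}\label{proofck}
\begin{lemma}\label{null}
Let $D\ge2$, and let $H$ be a parametric diffeomorphism of $\R^D$ over $C$ with $J_H$ null-homotopic in $\GL_D$. Then \texttt{Para-CFlows} of width $D$ approximate $H$ in $C^k(C\times K)$, for every $k$ and every compact $K\subset\R^D$.
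\end{lemma}
\begin{proof}
Combine \eqref{scale} with a smooth null-homotopy of $J_H$. This gives a smooth path $H_t$ of parametric diffeomorphisms from the identity to $H$. It is the flow of the field $X_t=(\partial_tH_t)\circ H_t^{-1}$, in which $y$ is a parameter. Approximate $X$ in $C^{k+1}$ by a field $Y$ that is polynomial in $(t,y,w)$, on a compact neighborhood of the trajectories starting in $C\times K$. By continuous dependence, it suffices to approximate the time-one map of $Y$.

Call a vector field on $\R^D$ elementary if it has the form
$$\varphi(w)^n\,v\qquad\text{or}\qquad\varphi(w)^n\psi(w)\,v,$$
where $n\ge0$ and $\varphi,\psi$ are linear forms with $\varphi(v)=0$ and $\psi(v)=1$. These span all polynomial fields. Indeed, the second type has divergence $\varphi^n$, and powers of linear forms span all polynomials. So it remains to treat divergence-free polynomial fields. By the Poincar\'e lemma these are sums of fields $(\partial_bQ)e_a-(\partial_aQ)e_b$ with $Q$ a polynomial. For $Q=\varphi^{n+1}$, such a field is zero or of the first type.

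Hence $Y=\sum_jc_j(t,y)Z_j(w)$ with finitely many elementary $Z_j$. In linear coordinates with $v=e_D$ and $\psi=w_D$, the form $\varphi$ depends only on $w_{<D}$. With $t$ frozen, the time-$h$ flow of $c_jZ_j$ is
$$w_D\mapsto w_D+hc_j\varphi^n\qquad\text{or}\qquad w_D\mapsto w_D\exp(hc_j\varphi^n).$$
It is therefore an affine coupling layer conjugated by a linear layer.

Let $\Psi_{t,h}$ be the composition of these flows over $j$. It is smooth in all variables, and $\Psi_{t,h}=w+hY_t+O(h^2)$ locally uniformly with all derivatives in $(y,w)$. So it induces a consistent one-step scheme for the differential equation satisfied by the $k$-jet of the flow of $Y$. By the convergence theorem for one-step schemes, $\Psi_{1-h,h}\circ\dots\circ\Psi_{0,h}$ converges in $C^k(C\times K)$ to the time-one map as $h=1/N\to0$.

Finally, composition is continuous for $C^k$-convergence on compact sets. So the finitely many polynomial conditioners can be replaced by members of the prescribed class.
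\end{proof}

\begin{proof}[Proof of the ``if'' part of Thm.~\ref{ck}]
For $z=0$ this is Lem.~\ref{null}. For $z\ge1$, the map $\GL_{d+z}^+\to V_{d+z,d}$, $B\mapsto B\iota$, is a surjective fibre bundle. Lifting the null-homotopy gives a null-homotopic map $B:U\to\GL^+_{d+z}$ with $B\iota=\iota J_f$. We make $B$ smooth by approximating its last $z$ columns. Put
$$H_y=(f_y\times\mathrm{id})\circ(J_f(y)\oplus I_z)^{-1}B(y).$$
Then $H(y,\iota x)=\iota f(y,x)$ and $J_H=B$. Apply Lem.~\ref{null} to $H$.
\end{proof}

\subsection{Proof for Theorem~\ref{c0}}\label{proofc0}
As in Kirby's torus trick \cite{KS}, we obtain maps at bounded distance from the identity by lifting from $T^d=\R^d/\Z^d$.

\begin{lemma}\label{periodic}
Let $d\ge5$, and let $A:C\to\GL_d^+$ be null-homotopic in $\Top(d)$. There is a parametric diffeomorphism $x+u(y,x)$ over $C$ whose Jacobian map is homotopic to $A$ in $\GL_d^+$, where $u$ is $\Z^d$-periodic in $x$ and $u(y,0)=0$.
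\end{lemma}
\begin{proof}
Lift the classifying map of $\xi_A$ to a based map $\Sigma C\to\Top(d)/\OO(d)$. Regard its values as constant maps on $T^d$. They lie in the component of the standard smoothing. By (T1), the map lifts up to based homotopy to $\Homeo(T^d)/\Diff(T^d)$. We obtain a smooth $T^d$-bundle over $\Sigma C$ that is topologically trivial. Its vertical tangent bundle is the pullback of $\xi_A$ from the base, as an oriented bundle.

This bundle is clutched by a based map $h:C\to\Diff(T^d)$ that is null-homotopic in $\Homeo(T^d)$. In particular $y\mapsto h_y(0)$ is null-homotopic. After a homotopy of $h$ by translations, we may assume $h_y(0)=0$ for all $y$. The origins then form a section, along which the vertical tangent bundle is clutched by $y\mapsto Dh_y(0)$. But along any section the vertical tangent bundle is $\xi_A$. Hence $y\mapsto Dh_y(0)$ is homotopic to $A$.

Since $C$ is connected, each $h_y$ is isotopic to the identity. Its lift to $\R^d$ that fixes $0$ therefore has the form $x+u(y,x)$ with $u$ periodic. Extend $u$ to a neighborhood of $C$ and mollify in $y$. For a fine enough mollifier, $I+D_xu$ stays invertible and the homotopy class of the Jacobian map is unchanged. Each map $x\mapsto x+u(y,x)$ is then a proper local diffeomorphism of $\R^d$, hence a diffeomorphism.
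\end{proof}

\begin{proof}[Proof of Thm.~\ref{c0}]
Suppose $J_f$ is null-homotopic in $\Top(d)$. Then so is $J_f^{-1}$. Take $u$ from Lem.~\ref{periodic} with $A=J_f^{-1}$, and put
$$f^N(y,x)=f\big(y,\ x+N^{-1}u(y,Nx)\big).$$
By periodicity, $u$, its first derivatives and $(I+D_xu)^{-1}$ are bounded on $C\times\R^d$. So on each $C\times K$ we have $f^N\to f$ uniformly, and the first derivatives of $f^N$ and the matrices $(D_xf^N)^{-1}$ are bounded uniformly in $N$. Moreover
$$J_{f^N}(y)=J_f(y)\big(I+D_xu(y,0)\big)$$
is homotopic to $J_fJ_f^{-1}=I$. By Lem.~\ref{null} there is an unpadded flow $G_N$ within $1/N$ of $f^N$ in $C^1(C\times[-N,N]^d)$. These flows have all the stated properties.

Conversely, let $d$ be arbitrary and $\pad_0(f)=0$. The embeddings $h$ that fix the unit ball contract to the identity through $h(tx)/t$ as $t\to0$. So by (T6) some neighborhood $\mathcal N$ of the identity contracts to it within $\Emb(\R^d)$. Choose an unpadded flow $G$ so close to $f$, on a large enough compact set, that $f_y^{-1}\circ G_y\in\mathcal N$ for all $y\in C$. Then $y\mapsto f_y$ and $y\mapsto G_y$ are homotopic as maps $C\to\Emb(\R^d)$. The second extends over $\R^m$, so it is null-homotopic. By \eqref{scale}, $J_f$ is null-homotopic in $\Emb(\R^d)$, and by (T6) it is null-homotopic in $\Top(d)$.
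\end{proof}

\subsection{Proof for Theorem~\ref{bundle}}\label{proofbundle}
We write $\ord$ for the $\ell$-adic valuation. We first reduce the theorem to an arithmetic condition.

\begin{prop}\label{criterion}
Let $i\ge2$. Suppose there are a prime $\ell>2i+1$ and an integer $r$ with $i/3<r<2i/3$ such that $\ord(s_rs_{i-r}/s_i)<0$. Then the conclusion of Thm.~\ref{bundle} holds for $i$, with $q$ a power of $\ell$.
\end{prop}
\begin{proof}
Put $r'=i-r$ and $d=2i+2$. The condition on $r$ says that $r<2r'$ and $r'<2r$. Equivalently,
\begin{equation}\label{fit}
2r+1\le4r'-1,\qquad 2r'+1\le4r-1 .
\end{equation}

\emph{Step 1: two bundles of small rank.} The space $\SO(2j+1)/\SO(2j-1)$, for $j\ge2$, is simply connected and has the $\Z[\frac12]$-homology of $S^{4j-1}$. So for $j\ge r+1$ its group $\pi_{4r-1}$ is a finite $2$-group. The exact sequences of these fibrations show that the image of $\pi_{4r-1}\SO(2r+1)\to\pi_{4r-1}\SO=\Z$ has index a power of $2$. By (T5), there is $\alpha\in\pi_{4r-1}\SO(2r+1)$ whose Pontryagin number $a$ is $(2r-1)!$ times a power of $2$. Thus $\ell\nmid a$. In the same way choose $\beta\in\pi_{4r'-1}\SO(2r'+1)$ with $\ell\nmid a'$.

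\emph{Step 2: a torsion class.} By \eqref{fit} we may apply (T4) to $\alpha$ and $\beta$. The denominator of $\lambda(\Sigma_{\alpha,\beta})$ is divisible by $\ell$, and hence so is the order of $\Sigma_{\alpha,\beta}$.

The commutator in (T4) changes only $(2r+1)+(2r'+1)=d$ of the $4i-2$ coordinates. The remaining $d-6$ coordinates are parameters. So the commutator defines an element of $\pi_{d-6}\Diff_\partial(D^d)=\pi_{d-5}B\Diff_\partial(D^d)$ whose Gromoll image is $\Sigma_{\alpha,\beta}$. This element has finite order by (T3). Multiply it by the prime-to-$\ell$ part of its order and apply (T2). We obtain
$$\theta\in\pi_{4i-1}\big(\Top(d)/\OO(d)\big)$$
whose order $q$ is a power of $\ell$ and whose image $\bar\theta\in\pi_{4i-1}(\Top/\OO)$ is nonzero.

Since $q\theta=0$, the class $\theta$ extends to a map $P=S^{4i-1}\cup_qe^{4i}\to\Top(d)/\OO(d)$. Its composite with $\Top(d)/\OO(d)\to B\OO(d)$ classifies a topologically trivial vector bundle $\xi$ of rank $d$.

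\emph{Step 3: $\xi$ is stably nontrivial.} Consider the exact sequence
$$\pi_{4i}(\mathrm G)\to\pi_{4i}(\mathrm G/\Top)=\Z\to\pi_{4i-1}(\Top)\to\pi_{4i-1}(\mathrm G).$$
The first map is zero because its source is finite. The last group has no $\ell$-torsion because $4i-1<2\ell-3$. So $\pi_{4i-1}(\Top)$ has no $\ell$-torsion.

If $\xi$ were stably trivial, the map $P\to\Top/\OO$ would lift to $\Top$, by the fibre sequence $\Top\to\Top/\OO\to B\OO$. The restriction of the lift to $S^{4i-1}$ would be killed by $q$, hence zero. This would give $\bar\theta=0$, a contradiction.

\emph{Step 4: the Pontryagin class.} Since $\pi_{4i-1}(B\OO)=0$, the stable class of $\xi$ is pulled back along the collapse $P\to S^{4i}$ from $n$ times a generator of $\pi_{4i}(B\OO)$. Multiples of $q$ pull back to zero, so $q\nmid n$ by Step~3. The collapse induces reduction modulo $q$ on $H^{4i}$. By (T5), $p_i(\xi)$ is $\pm n(2i-1)!$ or $\pm2n(2i-1)!$ modulo $q$. This is nonzero because $\ell>2i+1$.
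\end{proof}

The prime must be large, since the factor $(2i-1)!$ could otherwise kill $p_i$. We will take it from the factor $2^{2i-1}-1$ of $s_i$. The difficulty is that it might also divide the Bernoulli numerators in $s_rs_{i-r}$. The next lemma shows that such a cancellation cannot occur for all $r$ in the middle third. Its Wronskian argument is modeled on the usual proof of the Mason--Stothers theorem.

\begin{lemma}\label{bernoulli}
Let $i\ge2$ with $3\nmid i$, and let $\ell>2i+1$ be prime. The minimum of $\ord(b_rb_{i-r})$ over $0\le r\le i$ is attained at some $r$ with $i/3<r<2i/3$.
\end{lemma}
\begin{proof}
Let $\mu$ be the minimum, and let $c_r\in\mathbb F_\ell$ be the residue of $\ell^{-\mu}b_rb_{i-r}$. Then $c_r=c_{i-r}$, and the $c_r$ are not all zero. Put $h=\lfloor i/3\rfloor$, so that $3h<i$. Suppose for contradiction that $c_r=0$ for $h<r<i-h$.

When $X+Y+Z=0$, the addition formula for $\coth$ gives
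$$\coth\tfrac X2\coth\tfrac Y2+\coth\tfrac Y2\coth\tfrac Z2+\coth\tfrac Z2\coth\tfrac X2=-1 .$$
Expand by \eqref{sj} and take the homogeneous part of degree $2i-2>0$. We get
$$R(X,Y)+R(Y,Z)+R(Z,X)=0,\qquad R(X,Y)=\sum_{r=0}^ib_rb_{i-r}X^{2i-2r-1}Y^{2r-1}.$$
Multiply by $\ell^{-\mu}XYZ$ and reduce modulo $\ell$. Group the surviving terms by the variable that carries the larger exponent. In $\mathbb F_\ell[X,Y]$, with $Z=-X-Y$, this gives
$$F_1+F_2+F_3=0,\qquad F_1=\sum_{r=0}^hc_r\,X^{2i-2r}\big(Y^{2r}Z+YZ^{2r}\big),$$
where $F_2$ and $F_3$ arise from $F_1$ by cyclically permuting $X,Y,Z$. These are forms of degree $2i+1<\ell$.

We have $Y^{2r}Z+YZ^{2r}\equiv(2r-1)XY^{2r}\pmod{X^2}$, and $2r-1\ne0$ in $\mathbb F_\ell$. So the nonzero summands of $F_1$ vanish to the distinct orders $2i-2r+1$ along $X=0$. Since some $c_r$ with $r\le h$ is nonzero, $F_1\neq0$. Also $X^n\mid F_1$ for $n=2i-2h+1$. By symmetry $F_2\ne0$, $Y^n\mid F_2$ and $Z^n\mid F_3$.

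The Jacobian determinant
$$W=\frac{\partial(F_1,F_2)}{\partial(X,Y)}=-\frac{\partial(F_1,F_3)}{\partial(X,Y)}$$
is a form of degree $4i$ that is divisible by $(XYZ)^{n-1}$. As $3(n-1)=6i-6h>4i$, we get $W=0$. Euler's identity gives
$$YW=(2i+1)\big(F_2\,\partial_XF_1-F_1\,\partial_XF_2\big),$$
so $F_2\,\partial_XF_1=F_1\,\partial_XF_2$. Comparing the lowest powers of $X$ shows that the orders of $F_1$ and $F_2$ along $X=0$ are congruent modulo $\ell$. Both are less than $\ell$, so they are equal. Hence $X^nY^n$ divides the nonzero form $F_2$. This is impossible because $2n>2i+1$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{bundle}]
By the Bang--Zsigmondy theorem \cite{Zs}, every integer greater than $1$ other than $6$ is the multiplicative order of $2$ modulo some prime. Choose $\ell$ for which this order is $2i-1$. Then $\ell\equiv1\pmod{4i-2}$, so $\ell\ge4i-1>2i+1$. The prime $\ell$ divides $2^{2i-1}-1$, but it does not divide $2^{2j-1}-1$ for $1\le j<i$. With $r$ from Lem.~\ref{bernoulli}, formula \eqref{sj} gives
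$$\ord(s_rs_{i-r})=\ord(b_rb_{i-r})\le\ord(b_0b_i)<\ord(s_i).$$
Now apply Prop.~\ref{criterion}.
\end{proof}

\subsection{Proof for Proposition~\ref{lowdim}}\label{prooflow}
\begin{proof}
Let $\mathcal X$ be the space of odd maps in (T7). For a continuous family $E$ of injective maps $\R^d\to\R^{d+z}$, define $\delta E(y)\in\mathcal X$ by
$$\delta E(y)(x)=E(y,x)-E(y,-x).$$
Since $\pad_0(f)\le z$, a flow provides such a family $E$, defined for all $y\in\R^m$, with $\pi E$ as close to $f$ as we wish on $C\times S^{d-1}$. The map $\delta E:C\to\mathcal X$ extends over $\R^m$, so it is null-homotopic.

If $\pi E$ is close enough to $f$, the straight-line homotopy from $\delta E$ to $\delta(\iota f)$ stays in $\mathcal X$, because its image under $\pi$ never vanishes. By \eqref{scale}, $\delta(\iota f)$ is homotopic to $2\iota J_f$. Hence $\iota J_f$ is null-homotopic in $\mathcal X$. Since $C$ has homotopy dimension at most $2z-2$, (T7) shows that $\iota J_f$ is null-homotopic in $V_{d+z,d}$. By Thm.~\ref{ck}, $\pad_1(f)\le z$.
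\end{proof}

\end{document}
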